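# Asymptotically Tight Cost and Memory Bounds for Approximately Submodular Cover Under Streaming Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the problem of finding a cheap subset of a stream on which a non-negative, possibly non-monotone, $\omega$-approximately submodular function reaches a threshold $\tau$. Using an $\alpha$-approximation for unconstrained maximization, Wang, Yang, Zhang, and Zhang obtained value $\alpha(1-\epsilon)\tau$ at cost about $4\,OPT/(\epsilon\omega)^2$. We give two randomized single-pass algorithms which, like theirs, take an upper bound on $OPT$. The first searches its memory exhaustively and reaches $(1-\epsilon)\tau$ with cost ratio arbitrarily close to $(1-\epsilon)/(\epsilon\omega)+1$. This ratio is optimal for one pass and sublinear memory, up to the additive 1. The second makes polynomially many queries and uses the $\alpha$-approximation. It reaches $\alpha(1-\epsilon)\tau$ at cost $(2\alpha+o(1))OPT/(\epsilon\omega)^2$ as $\epsilon\to0$, and the same bound holds for its memory when $OPT$ is known. For unit costs and large $OPT$, the constant 2 drops to $1/2$. For $\alpha=1$ and success probability tending to one, both memory constants are optimal. Finally, for small $\epsilon$ and large $OPT$, value $(1-\epsilon)\tau$ needs memory $\Omega(OPT/(\epsilon\omega)^2)$ even with unit costs and $2^{o(OPT)}$ passes. The lower bounds apply to algorithms that query and output only elements they hold, with unlimited computation.

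**Key words:** approximately submodular; streaming model; bicriteria algorithm; memory lower bound

## 1 Introduction

Many selection tasks ask for the cheapest set of items whose utility meets a requirement. In data summarization, for example, the cost is the size of the summary, and the utility measures how well it represents the data. Such a utility may decrease when redundant items are added, and it may have diminishing returns only approximately.

When the items arrive in a stream, two resources matter: the cost of the solution, and the cost of the items stored on the way to it. Wang et al. [1] bounded both by about $4\,OPT/(\epsilon\omega)^2$ when $OPT$ is known. We determine both quantities asymptotically, with their leading constants, for solutions of value $(1-\epsilon)\tau$.

### 1.1 Related Work

**(1) Submodular cover**

Wolsey [2] analyzed the greedy algorithm for monotone functions. For non-monotone submodular functions, Crawford [3] obtained value $\alpha(1-\epsilon)\tau$ with cost and memory $(1+\epsilon)(4/\epsilon^2+1)OPT$ in several passes. She also deduced from Feige et al. [4] that polynomially many queries cannot guarantee a constant fraction of $\tau$ above $1/2$. For unit costs, Chen and Crawford [5] reached $(1-\epsilon)\tau$ with about $2\,OPT/\epsilon$ elements, by exhaustive search over about $4\,OPT/\epsilon^2$ stored elements.

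**(2) Constrained submodular maximization**

Offline, Feldman and Kuhnle [6] obtained ratio $1/2-\epsilon$ with budget violation $O(1/\epsilon)$, and Liu and Zhang [7] did so with linearly many queries. These results are specific to submodular functions and to the value $1/2$. In that case their cost ratio is of smaller order than that of our second algorithm, which accepts an arbitrary subroutine. Kuhnle [8] constructed small subsets of the ground set that preserve nearly half of the optimum.

**(3) Approximately submodular functions**

Wang et al. [1] extended Crawford's algorithms to approximately submodular functions. Their Theorems 3 and 4 give value $\alpha(1-\epsilon)\tau$ at cost $(1+\epsilon)(2+\epsilon)^2OPT/(\epsilon\omega)^2$. Santiago and Yoshida [9] observed that a relaxation of submodularity should scale positive and negative gains differently. We follow this idea, and our class of functions contains that of [1].

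**(4) Streaming setting**

Norouzi-Fard et al. [10] gave a threshold algorithm for monotone cover. For non-monotone maximization under a cardinality constraint, Alaluf et al. [11] combined thresholds with exhaustive post-processing and proved that the resulting ratio $1/2$ is optimal. Hajiaghayi et al. [12] recently settled several further single-pass maximization ratios. We know of no earlier lower bound showing that the memory for cover must be quadratic in $1/\epsilon$.

### 1.2 Our contributions

Throughout, let
$$Q=\frac{1-\epsilon}{\epsilon\omega}.$$
Both algorithms are randomized, make one pass over a stream whose order is fixed in advance, and take an upper bound on $OPT$.

- **Cost.** With exhaustive post-processing, we reach $(1-\epsilon)\tau$ with cost ratio arbitrarily close to $Q+1$ (Theorems 1 and 3). This replaces the quadratic ratio of [1] by a linear one. A single-pass algorithm with ratio below $\lceil Q\rceil$ must store a constant fraction of the stream (Theorem 4).

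- **Arbitrary subroutine.** With any $\alpha$-approximation and polynomially many further queries, we reach $\alpha(1-\epsilon)\tau$ at cost $(2\alpha+o(1))OPT/(\epsilon\omega)^2$ as $\epsilon\omega\to0$. If the elements of an optimal solution cost $o(OPT)$ each, the constant is $\alpha/2$ (Theorems 2 and 3). The constant in [1, 3] is 4.

- **Memory.** When $OPT$ is known, the last two bounds also hold for the memory. For $\alpha=1$, $\epsilon\to0$, and success probability $1-o(1)$, the constants 2 and $1/2$ are optimal for one pass (Theorem 4). For small $\epsilon$ and large $OPT$, the order $OPT/(\epsilon\omega)^2$ remains necessary with subexponentially many passes (Theorem 5). To our knowledge, these results are new already for submodular functions.

The lower bounds hold in the stored-element model of Section 2.

We use thresholds and post-processing as in [3, 10, 11], and random selection against non-monotonicity as in [13, 14]. The scores in Section 3.2 resemble the potential of Filmus and Ward [15]. Our single-pass hard instances develop the late-element example of [11], and our multi-pass instances hide a solution in the manner of [4]. The new ingredients are a sampling lemma for the wider class, the pruning rule, and the two memory constructions.

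### 1.3 Paper organization

Section 2 fixes the definitions and the model. Section 3.1 presents the algorithm with small cost, Section 3.2 presents the algorithm with small memory, and Section 3.3 removes the need to know $OPT$. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Preliminary

Let $G$ be a ground set of $n$ elements, let $f:2^G\to\mathbf R_{\ge0}$, and let $c$ be an additive cost function that is positive on elements. Given $0<\tau\le\max_X f(X)$, the cover problem is
$$\text{minimize } c(X)\quad\text{s.t.}\quad f(X)\ge\tau,\ X\subseteq G.$$
Let $S^*$ be an optimal solution and $OPT=c(S^*)$. We write $X+x=X\cup\{x\}$, $f(x|X)=f(X+x)-f(X)$, and $y^+=\max\{y,0\}$. We fix $\epsilon\in(0,1)$ and put $v=(1-\epsilon)\tau$.

**Definition 1** For $\omega\in(0,1]$, the function $f$ is *$\omega$-approximately submodular* if, for all $A\subseteq B$ and $x\notin B$,
$$f(x|B)\le\max\{f(x|A)/\omega,\ \omega f(x|A)\}.$$

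Wang et al. [1] require $f(x|B)\le f(x|A)/\omega$, which implies this condition. For $\omega=1$, both conditions mean submodularity. For $\omega<1$, taking $A=B$ in their condition forces $f$ to be monotone. Definition 1 also admits functions that are neither monotone nor submodular (see Lemma 5). Our algorithms therefore apply to every function covered by [1], while our lower bounds for $\omega<1$ refer to the wider class.

Adding elements one at a time gives the following consequence of Definition 1. If $Y_x\subseteq X$ for every $x\in E$, then
$$f(X\cup E)\le f(X)+\frac1\omega\sum_{x\in E}f(x|Y_x)^+.\tag{1}$$

**Definition 2** A *streaming algorithm* knows $\tau$, $\epsilon$, and $\omega$, and reads $G$ in an order fixed in advance. It may query $f$ on any set formed from its stored elements and the element being read, and its output must be such a set. Its *memory* is the largest total cost of the stored elements, not counting the element being read.

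Memory is measured in the same way in [3]. For unit costs it is the number of stored elements. In the lower bounds we do not limit computation, the number of queries, or records of earlier answers.

We denote by $\mathcal A(\alpha)$ any subroutine that, given $K\subseteq G$, returns a subset of $K$ of value at least $\alpha\max_{X\subseteq K}f(X)$. Exhaustive search has $\alpha=1$.

## 3 Streaming Algorithms for Approximately Submodular Cover Problem

In Sections 3.1 and 3.2, a number $\kappa\ge OPT$ is given.

### 3.1 Sampling algorithm for cover problem

The first algorithm keeps a set $A$ of admitted elements and a small random sample $S$ of $A$. An element is admitted if its gain with respect to $S$ is large compared with its cost. Hence the rejected elements add little to $S$. Since $S$ is a sparse sample, adding it to $S^*$ does little harm.

**Algorithm 1 Stream-Sample**

> **Step 1:** Given $a,b,\eta\in(0,1)$, set $\theta=a\omega\tau/\kappa$, $p=b\eta\omega/4$, and $S=A=\varnothing$. If $f(\varnothing)\ge v$, return $\varnothing$.
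>
> **Step 2:** For each arriving $x$ with $c(x)\le\kappa$, return $S+x$ if $f(S+x)\ge v$. Otherwise, if $f(x|S)\ge\theta c(x)$, admit $x$ to $A$, and with probability $p$ also add it to $S$.
>
> **Step 3:** Return a set $S\cup X$ of largest value among those with $X\subseteq A$ and $c(X)\le\kappa$.

The usual sampling lemmas [4, 16] rely on submodularity. We replace them by the following statement.

**Lemma 1** Let $f(O)\ge\mu\ge0$ and $0\le p<1$. Distinct elements are offered one at a time, and each joins an initially empty set $S$ by an independent coin of probability $p$. The next offer, and the decision to stop, may depend on earlier coins. Then the final set satisfies
$$E\big[(\mu-f(O\cup S))^+\big]\le\frac{p\mu}{(1-p)\omega}.$$

**Proof** When $x$ is offered, let $d_x=(-f(x|O\cup S))^+$. Let $D$ be the set of offered elements that have $d_x>0$ and did not join $S$, and let $u=\sum_{x\in D}d_x$. The set $D$ is disjoint from $O\cup S$. By Definition 1, every superset $B$ of the current $O\cup S$ that is disjoint from $D$ satisfies
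$$0\le f(B\cup D)\le f(B)-\omega u.\tag{2}$$

Consider the potential
$$\Phi=\min\{f(O\cup S),\mu\}+\frac p{1-p}\min\{u,\mu/\omega\}.$$
An offer with $d_x=0$ cannot decrease $\Phi$. Suppose $d_x>0$, and put $m=\min\{d_x,(\mu/\omega-u)^+\}$. By (2), $f(O\cup S+x)\ge\omega u$. So if $x$ joins $S$, the first term falls by at most $\min\{d_x,(\mu-\omega u)^+\}\le m$. If $x$ does not join, the second term rises by $pm/(1-p)$.

Thus $\Phi$ does not decrease in expectation. It starts at $\mu$, and its second term never exceeds $p\mu/((1-p)\omega)$. ■

**Lemma 2** Algorithm 1 always has $c(S)\le(1-\epsilon)\kappa/(a\omega)$. With probability at least $1-\eta$, both of the following hold:

- $c(A)\le M:=8\kappa/(ab\eta^2\omega^2)$;
- the algorithm returns before Step 3, or $f(S\cup(S^*\cap A))\ge(1-a-b)\tau$.

**Proof** Unless the algorithm returns in Step 1, it maintains $\theta c(S)\le f(S)<v$. This gives the bound on $c(S)$.

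Next, $E[c(A)]=E[c(S)]/p\le\eta M/2$. By Markov's inequality, $c(A)>M$ has probability at most $\eta/2$.

Lemma 1 gives $E[(\tau-f(S^*\cup S))^+]\le2p\tau/\omega=b\eta\tau/2$. So $f(S^*\cup S)\ge(1-b)\tau$, except with probability $\eta/2$. If Step 3 is reached, each $x\in S^*\setminus A$ had gain below $\theta c(x)$ with respect to a subset of $S$. By (1),
$$f(S^*\cup S)\le f(S\cup(S^*\cap A))+\theta\kappa/\omega,$$
and $\theta\kappa/\omega=a\tau$. ■

**Theorem 1** Let $\kappa\ge OPT$, let $\delta\in(0,1]$, and let $h\ge1$ be an integer. There is a single-pass algorithm with exhaustive post-processing and memory at most $128h\kappa/(\delta\epsilon^2\omega^2)$ whose output satisfies the following with probability at least $1-2^{-h}$:

- its cover value is at least $(1-\epsilon)\tau$;
- its cost is at most $((1+\delta)Q+1)\kappa$.

**Proof** Run $h$ independent copies of Algorithm 1 with $a=\epsilon/(1+\delta)$, $b=\delta\epsilon/(1+\delta)$, and $\eta=1/2$. Then $M\le128\kappa/(\delta\epsilon^2\omega^2)$. Abandon a copy if $c(A)$ would exceed $M$, and return the output of largest value.

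Every output costs at most $c(S)+\kappa\le((1+\delta)Q+1)\kappa$. The set $S^*\cap A$ is a candidate in Step 3, and $a+b=\epsilon$. By Lemma 2, each copy reaches $v$ with probability at least $1/2$. ■

For monotone $f$, one may take $p=1$ and $a=\epsilon$. This is the usual deterministic threshold algorithm, and it needs no search.

### 3.2 Pruning algorithm for cover problem

Algorithm 1 compares each element with a sample of one fixed density. A denser sample allows more elements to be discarded, but it may do more harm to $S^*$. The second algorithm averages over all densities up to $\epsilon\omega$, and it repeatedly re-examines the stored elements. Algorithm 1 serves only as a coarse filter.

Fix $0<\delta\le1/100$, and assume $\epsilon\omega\le\delta^{16}$. We have not optimized this exponent. Put
$$T=\epsilon\omega,\qquad W=\frac{\kappa}{T^2},\qquad r=\Big\lceil\frac{16}{\delta^8}\Big\rceil,\qquad\lambda=\Big(\frac12-5\delta\Big)\frac\tau W.$$
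Each admitted element $x$ receives a price $\lambda_x$ in one of two modes.

- In the *general mode*, $\lambda_x=\lambda$, and we set $\Gamma=2$.
- In the *small-cost mode*, the prices are independent and uniform on $[0,4\lambda]$, and we set $\Gamma=1/2$. This mode assumes that $c(x)\le\delta^3\kappa$ for all $x\in S^*$.

**Algorithm 2 Stream-Prune**

> **Step 1:** Run Steps 1 and 2 of Algorithm 1 with $a=b=\delta\epsilon$ and $\eta=\delta$. Store $S$ but not $A$, and pass each admitted element to Step 2. If this filter returns a set, return it.
>
> **Step 2:** Give the admitted element $x$ its price, and independent stamps $u_x^1,\dots,u_x^r$ uniform on $[0,1]$. If some stamp is at most $T$, store $x$ permanently in a set $R$. Otherwise put it in a buffer $B$.
>
> **Step 3:** Hold a *checkpoint* whenever the cost admitted since the previous checkpoint reaches $\delta W$. For $j\le r$ and $t\in[0,T]$, build a set $Y_t^j$ from $\varnothing$ as follows. Scan the elements of $R$ with $u_x^j\le t$ in increasing order of $u_x^j$, and add each one whose current gain is positive. If $f(Y_t^j+x)\ge\alpha v$ for some $j$, $t$, and $x\in B$, return that set. Otherwise delete from $B$ every $x$ whose score
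> $$\sigma(x)=\frac1r\sum_{j=1}^r\int_0^Tf(x|Y_t^j)^+\,dt$$
> is at most $\lambda_xc(x)$.
>
> **Step 4:** At the end of the stream, return the output of $\mathcal A(\alpha)$ on $K=S\cup R\cup B$.
>
> Abort at any time if the stored cost would exceed $(\Gamma\alpha+31\delta)W$.

For each $j$, the sets $Y_t^j$ form a chain with at most $n+1$ members, so the integrals are finite sums.

The filter does not depend on the stamps or the prices. In Lemmas 3 and 4, we condition on a complete run of the filter for which both conclusions of Lemma 2 hold. Then $c(A)\le8W/\delta^4$, so there are at most $8/\delta^5$ checkpoints, and their positions are fixed. Let $A_i$ be the set admitted up to checkpoint $i$. We define the chains of that checkpoint, and the score $\sigma_i(x)$ of every $x\in A_i$, whether or not the algorithm computes them. They depend on the stamps but not on the prices.

**Lemma 3** With probability at least $1-3\delta$, Algorithm 2 does not abort.

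**Proof** Lemma 2 gives $c(S)\le\kappa/(\delta T)\le\delta W$. Also,
$$E[c(R)]\le rT\,c(A)\le136\,TW/\delta^{12}\le\delta^2W,$$
so $c(R)\le\delta W$ except with probability $\delta$. The elements admitted since the last checkpoint cost at most $\delta W+\kappa\le2\delta W$. It remains to show that $c(B)\le(\Gamma\alpha+27\delta)W$ just after every checkpoint.

Define the truncated gain
$$g(x|Y)=\big(\min\{f(Y+x),\alpha v\}-\min\{f(Y),\alpha v\}\big)^+.$$
It equals $f(x|Y)^+$ whenever $f(Y+x)<\alpha v$. When a chain with current set $Y$ scans $x$, the quantity $\min\{f(Y),\alpha v\}$ rises by exactly $g(x|Y)$. So the truncated gains collected by one chain sum to at most $\alpha v$.

Fix a checkpoint $i$ and an index $j$, and omit $j$ from the notation. Put
$$\gamma_t=\sum_{x\in A_i:\ u_x>t}g(x|Y_t),\qquad I=\int_0^T\gamma_t\,dt.$$
Let $\mathcal F_s$ record which stamps are at most $s$, and their values. We claim that, for $0\le s\le T$,
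$$E\Big[\int_s^T\gamma_t\,dt\ \Big|\ \mathcal F_s\Big]\le\alpha v.\tag{3}$$

Given $\mathcal F_s$, the remaining stamps are independent and uniform on $(s,1]$. Take $x$ with $u_x>s$, and let $Y_t^{-x}$ be the chain built without $x$. This chain is independent of $u_x$, and it agrees with $Y_t$ for $t<u_x$. So $x$ contributes at most $\int_s^Tg(x|Y_t^{-x})\,dt$ to the integral in (3). The density of $u_x$ is at least 1, so this contribution is at most the expectation over $u_x$ of $g(x|Y_{u_x}^{-x})\mathbf 1[u_x\le T]$. The latter quantity is the truncated gain that the chain collects from $x$. Summing over $x$ proves (3).

Since $\gamma_s$ is determined by $\mathcal F_s$, inequality (3) gives
$$E[I]\le\alpha v,\qquad E[I^2]=2E\Big[\int_0^T\gamma_s\int_s^T\gamma_t\,dt\,ds\Big]\le2(\alpha v)^2.$$
By Chebyshev's inequality, the average of the $r$ independent copies of $I$ exceeds $(1+\delta)\alpha v$ with probability at most $2/(r\delta^2)\le\delta^6/8$. Let $\tilde\sigma_i$ be the score computed with $g$ in place of the positive gain. Except with probability $\delta$, all checkpoints then satisfy
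$$\sum_{x\in A_i\setminus R}\tilde\sigma_i(x)\le(1+\delta)\alpha v\le(2\alpha+27\delta)\lambda W.\tag{4}$$

If the algorithm does not return at checkpoint $i$, then $\sigma_i=\tilde\sigma_i$ on $B$. So every element that remains in $B$ has $\tilde\sigma_i(x)>\lambda_xc(x)$. In the general mode, (4) now gives $c(B)\le(2\alpha+27\delta)W$.

In the small-cost mode, fix stamps satisfying (4). Then $c(B)$ is at most
$$\sum_{x\in A_i\setminus R}c(x)\,\mathbf 1[\tilde\sigma_i(x)>\lambda_xc(x)].$$
The terms are independent and at most $\kappa$, and the term of $x$ has mean at most $\tilde\sigma_i(x)/(4\lambda)$. The sum therefore has mean at most $(\alpha/2+7\delta)W$ and variance at most $\kappa W$. It exceeds $(\alpha/2+8\delta)W$ with probability at most $T^2/\delta^2$. Over all checkpoints, these probabilities sum to at most $\delta$. ■

**Lemma 4** With probability at least $1-2\delta$, the following holds: if Algorithm 2 reaches Step 4, then some subset of $K$ has value at least $v$.

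**Proof** We may assume that the filter does not return a set. By Lemma 2, the set $O=S\cup(S^*\cap A)$ has value at least $\mu=(1-2\delta\epsilon)\tau$. Put $R_t^j=\{x\in A:u_x^j\le t\}$ and
$$Z^j=\int_0^T\big(\min\{f(O\cup R_t^j),\mu\}-v\big)^+dt.$$
These variables are independent and lie in $[0,\epsilon\tau T]$. Lemma 1 with $p=t$ gives
$$E[Z^j]\ge\int_0^T\Big((1-2\delta)\epsilon\tau-\frac{t\tau}{(1-T)\omega}\Big)dt\ge\Big(\frac12-3\delta\Big)\epsilon\tau T.$$
By Chebyshev's inequality, except with probability $1/(4r\delta^2)\le\delta$, their average $\bar Z$ satisfies
$$\omega\bar Z>(1/2-4\delta)\tau T^2.\tag{5}$$

For each $x\in S^*$ that belongs to some $A_i$, let $\sigma^*(x)$ be its smallest score over the checkpoints. Summing over these elements, put
$$F=\sum_x\sigma^*(x)\,\mathbf 1[\sigma^*(x)\le\lambda_xc(x)].$$
In the general mode, $F\le\lambda\kappa$. In the small-cost mode, fix the stamps. The terms are then independent and at most $4\lambda\delta^3\kappa$, and the term of $x$ has mean
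$$\sigma^*(x)\Big(1-\frac{\sigma^*(x)}{4\lambda c(x)}\Big)^+\le\lambda c(x).$$
So $F$ has mean at most $\lambda\kappa$ and variance at most $4\delta^3\lambda^2\kappa^2$. In either mode, except with probability $\delta$,
$$F\le(1+2\delta)\lambda\kappa\le(1/2-4\delta)\tau T^2.\tag{6}$$

Assume (5) and (6). Suppose that Step 4 is reached and every subset of $K$ has value below $v$. Each $x\in O\setminus K$ lies in $S^*$ and was deleted at a checkpoint, so $\sigma^*(x)\le\lambda_xc(x)$. Let $Y_{t,x}^j$ denote the chains of a checkpoint that attains $\sigma^*(x)$.

For all $j$ and $t\le T$, the set $(O\cap K)\cup R_t^j$ lies in $K$ and contains every $Y_{t,x}^j$. By (1),
$$f(O\cup R_t^j)<v+\frac1\omega\sum_{x\in O\setminus K}f(x|Y_{t,x}^j)^+.$$
Integrating over $t$ and averaging over $j$, we obtain
$$\omega\bar Z\le\sum_{x\in O\setminus K}\sigma^*(x)\le F.$$
This contradicts (5) and (6). ■

**Theorem 2** Let $\kappa\ge OPT$, $0<\delta\le1/100$, and $\epsilon\omega\le\delta^{16}$. Take $\Gamma=2$, or take $\Gamma=1/2$ if every element of $S^*$ costs at most $\delta^3\kappa$. Algorithm 2 makes one pass, at most one call to $\mathcal A(\alpha)$, and a number of other queries polynomial in $n$ and $1/\delta$. Moreover:

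- with probability at least $1-6\delta$, its output has cover value at least $\alpha(1-\epsilon)\tau$;
- its memory and the cost of its output are at most $(\Gamma\alpha+31\delta)\kappa/(\epsilon^2\omega^2)$.

**Proof** There are at most $n$ checkpoints, and each uses $O(rn^2)$ queries. The abort rule enforces the memory bound. The output either consists of stored elements, or is returned by the filter and costs at most $c(S)+\kappa\le2\delta W$.

A set returned before Step 4 has value at least $\alpha v$. By Lemmas 2–4, except with probability $6\delta$, there is no abort and a set returned in Step 4 also has value at least $\alpha v$. ■

### 3.3 Single-pass algorithm with unknown optimal value

As in [1, Algorithm 3], suppose now that only an upper bound $U\ge OPT$ is given.

**Theorem 3** Given $U\ge OPT$, each of the following can be obtained in one pass.

- For $\delta\in(0,1]$, with exhaustive post-processing and probability at least $1-2^{-h}$: cover value at least $(1-\epsilon)\tau$ and cost at most $(1+\delta)((1+\delta)Q+1)OPT$.
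- For $0<\delta\le1/100$ and $\epsilon\omega\le\delta^{16}$, with $\mathcal A(\alpha)$ and probability at least $1-6\delta$: cover value at least $\alpha(1-\epsilon)\tau$ and cost at most $(1+\delta)(\Gamma\alpha+31\delta)OPT/(\epsilon^2\omega^2)$. Here $\Gamma=2$, or $\Gamma=1/2$ if every element of $S^*$ costs at most $\delta^3OPT$.

The memory bounds are those of Theorems 1 and 2 with $\kappa$ replaced by $2U/\delta$.

**Proof** If $f(\varnothing)\ge v$, return $\varnothing$. Otherwise $OPT>0$. Run the relevant algorithm in parallel for $\kappa=U(1+\delta)^{-i}$, $i\ge0$. A run is idle until an element of cost at most $\kappa$ arrives, so it can be created at that moment. At most $1+\log_{1+\delta}(U/\min_xc(x))$ runs are created.

Return the cheapest output that has the required value. One of the guesses lies in $[OPT,(1+\delta)OPT]$, and Theorem 1 or 2 applies to it. Every run obeys its memory limit, and the guesses sum to at most $2U/\delta$. ■

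## 4 Lower Bounds

Put $\epsilon_0=1/(Q+1)$, so that $1-\epsilon_0=Q\epsilon_0$. The next lemma shows that it suffices to construct submodular instances that are hard for accuracy $\epsilon_0$.

**Lemma 5** Let $f_0$ be non-negative and submodular, and let $\tau_0>0$. Let $\varphi$ be the continuous function with $\varphi(0)=0$, slope $\omega$ up to $(1-\epsilon_0)\tau_0$, and slope 1 afterwards. Then $f=\varphi\circ f_0$ is $\omega$-approximately submodular. With $\tau=\varphi(\tau_0)$,
$$f(X)\ge\tau\iff f_0(X)\ge\tau_0,\qquad f(X)\ge(1-\epsilon)\tau\iff f_0(X)\ge(1-\epsilon_0)\tau_0.$$

**Proof** Every gain of $f$ is the corresponding gain of $f_0$ times a number in $[\omega,1]$. Let $A\subseteq B$ and $x\notin B$.

If $f_0(x|A)\ge0$, then $f(x|B)\le f_0(x|B)^+\le f_0(x|A)\le f(x|A)/\omega$. Otherwise, $f(x|B)\le\omega f_0(x|B)\le\omega f_0(x|A)\le\omega f(x|A)$.

Finally, $\varphi$ is strictly increasing, and $\varphi((1-\epsilon_0)\tau_0)/\tau=\omega Q/(\omega Q+1)=1-\epsilon$. ■

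We also use a standard fact. The product of two non-negative supermodular functions is supermodular if both are non-increasing or both are non-decreasing.

Within each hard distribution below, all instances have the same optimal cost. So the bounds hold even when $OPT$ is known.

### 4.1 Single-pass lower bounds

Take integers $1\le k,L\le N$ and a number $0<\gamma\le1/k$. The stream consists of a set $P$ of $N$ elements of unit cost, followed by one element $z$. A uniformly random set $H\subseteq P$ of size $k$ is hidden. For $X\subseteq P$, write $s=|X\setminus H|$ and $m=|H\setminus X|$, and define
$$f_0(X)=\frac\gamma L\sum_{i=0}^{|X|-1}(L+k-1-i)^+,\qquad f_0(X+z)=1-\frac sN-\gamma m\Big(1-\frac sL\Big)^+.$$
The threshold is $\tau_0=1=f_0(H+z)$.

**Lemma 6** The function $f_0$ is non-negative and submodular. For $X\subseteq P$,
$$f_0(X)\le\frac{\gamma(L+k)(L+k-1)}{2L},\qquad f_0(X+z)\le1-\min\{L/N,\ \gamma m\}.$$

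**Proof** The first bound is the value of the full sum. If $s\le L$, then $1-f_0(X+z)$ is a convex combination of $L/N$ and $\gamma m$, both at most 1. If $s>L$, it equals $s/N\in[L/N,1]$. This proves the second bound and non-negativity.

The map $X\mapsto f_0(X)$ is concave in $|X|$, and the map $X\mapsto f_0(X+z)$ is submodular by the product fact. It remains to check that $f_0(x|X+z)\le f_0(x|X)$ for $x\in P\setminus X$. We have
$$f_0(x|X)=\gamma(L-s+m-1)^+/L.$$
If $x\in H$, then $m\ge1$ and $f_0(x|X+z)=\gamma(L-s)^+/L$. If $x\notin H$, then $f_0(x|X+z)$ is at most $\gamma m/L$ when $s\le L-1$, and it is negative otherwise. The inequality holds in each case. ■

**Theorem 4** Consider randomized single-pass algorithms that must reach cover value $(1-\epsilon)\tau$ on $\omega$-approximately submodular functions.

1. An algorithm that succeeds with probability $\rho$, with a fixed cost ratio below $\lceil Q\rceil$, must store at least $\rho(n-1)$ elements on some instance of each size $n\ge2$.
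2. Let $Q\ge5$. An algorithm that succeeds with probability $\rho$, at any output cost, needs memory at least $\rho(2Q^2-4)OPT$ on some instance.
3. Let $Q\ge5$ and $0<\delta<1/2$. For unit costs, an algorithm with memory at most $(1/2-\delta)(Q-2)^2OPT$ has worst-case success probability tending to 0 as $OPT\to\infty$, at any output cost.

**Proof** By Lemma 5, it suffices to consider $f_0$ with target $1-\epsilon_0$. No answer given before $z$ arrives depends on $H$. Hence the set stored at that moment is independent of $H$.

*Part 1.* Take $k=1$ and $L=N=n-1$. Let $\gamma$ be slightly larger than $\epsilon_0$, and let $c(z)=\zeta$ be small. Then $OPT\le1+\zeta$.

Consider a set that misses the hidden element. If it contains $z$, its value is at most $1-\gamma<1-\epsilon_0$. If it does not, its value is at most $\gamma$ times its size. For $\gamma$ close enough to $\epsilon_0$, it then needs at least $\lceil Q\rceil$ elements to reach the target, which is too expensive when $\zeta$ is small. So success requires storing the hidden element. This has probability $\rho$ only if the algorithm can store $\rho N$ elements.

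*Part 2.* Keep $k=1$ and a small cost $\zeta$ for $z$. Take
$$L=\lceil2Q\rceil-2,\qquad N=\lceil L/\epsilon_0\rceil-1\ge2Q^2-3.$$
Then $L/N>\epsilon_0$ and $L+1<2Q$. For $\gamma$ slightly larger than $\epsilon_0$, Lemma 6 gives $f_0(X)\le\gamma(L+1)/2<1-\epsilon_0$ for all $X\subseteq P$. By its second bound, every set that reaches the target contains the hidden element. The memory is therefore at least $\rho N$, which is at least $\rho(2Q^2-4)OPT$ for small $\zeta$.

*Part 3.* Let $c(z)=1$, and let $k$ be large. Take $\gamma$ slightly larger than $2\epsilon_0/k$, and
$$L=\lfloor(Q-3)k\rfloor\ge2k,\qquad N=\lceil L/\epsilon_0\rceil-1.$$
For $X\subseteq P$, Lemma 6 gives
$$f_0(X)\le\frac{\gamma k}2\Big(\frac Lk+2+\frac kL\Big)\le\frac{\gamma k}2\Big(Q-\frac12\Big)<1-\epsilon_0.$$
Only $H+z$ has value 1, so $OPT=k+1$. By the second bound of Lemma 6, a set that reaches the target contains more than half of $H$.

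As $k\to\infty$, the ratio $N/(k+1)$ tends to $(Q-3)(Q+1)>(Q-2)^2$. So for large $k$ the algorithm stores at most $(1/2-\delta)N$ elements. By Hoeffding's inequality for sampling without replacement, these include more than half of $H$ with probability at most $e^{-2\delta^2k}$. ■

As $\epsilon\to0$, we have $Q^2=(1-o(1))/(\epsilon\omega)^2$. Parts 2 and 3 therefore match the two modes of Theorem 2 with $\alpha=1$ and $\kappa=OPT$.

### 4.2 Multi-pass lower bound

The preceding instances are easy in two passes, because $z$ reveals $H$. We now replace $z$ by exponentially many combinations of selectors. They look alike until many hidden elements are held at the same time.

Fix integers $q\ge2$ and $k\ge32q$. The ground set consists of $k$ groups $G_1,\dots,G_k$, and all costs are 1. Each group has $q$ blocks of $q$ *ordinary* elements, and one *selector* for each block.

For a set $X$, let $s_i$ be the number of its ordinary elements in $G_i$, and put $\chi_i=(1-s_i/q)^+$. We define the state and the *deficiency* $d_i(X)$ of group $i$ as follows.

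- The group is *free* if $X$ has none of its selectors. Then $d_i=q\chi_i$.
- It is *open* if $X$ has exactly one of its selectors and no element of the selected block. Then $d_i=\chi_i$.
- It is *closed* otherwise. Then $d_i=0$.

Choose an ordinary element $o_i\in G_i$ uniformly and independently for each $i$. Let $O$ consist of these elements and the selectors of their blocks. Define a weight $w$ that is 0 on $O$. It is 1 on the other selectors and on the other elements of the blocks containing the $o_i$. It is $1/q$ on all remaining elements. Each group has total weight at most $3q$. Put
$$a_i(X)=\min\{1,\ \mathbf 1[o_i\in X]+w(X\cap G_i)\},$$
and define the set functions
$$\Delta=\frac1k\sum_id_i,\qquad\Lambda=\frac{w(X)}k,\qquad J=\frac{|\{i:o_i\in X\}|}k,\qquad V=\frac1k\sum_ia_i-\Delta-\Lambda.$$
They satisfy
$$V\le J,\qquad V\le1-\Delta-\Lambda.\tag{7}$$

Let $\psi(u)=u^2$ for $0\le u\le2$ and $\psi(u)=4u-4$ for $u\ge2$. Let $\beta(u)=((u-1/2)^+)^2$. The cover function is
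$$f_0=88q-4\psi(1+\Delta)+\beta(V)-(8J-2)^+\psi(\Lambda).$$

**Lemma 7** The function $f_0$ is non-negative and submodular.

**Proof** Since $\Delta\le q$, $\Lambda\le3q$, and $J\le1$, the two subtracted terms are at most $16q$ and $72q$. So $f_0\ge0$.

For $x\in G_i\setminus X$, let $e_x=d_i(X)-d_i(X+x)$. Its values are as follows.

| State | $x$ ordinary | $x$ a selector |
|---|---|---|
| free | $\mathbf 1[s_i<q]$ | $q\chi_i$ if its block meets $X$, otherwise $(q-1)\chi_i$ |
| open | $\chi_i$ in the selected block, otherwise $\mathbf 1[s_i<q]/q$ | $\chi_i$ |
| closed | $0$ | $0$ |

As $X$ grows, $s_i$ does not decrease, and the state can only move down the table. Neither change increases $e_x$. The one other possible change is that the block of a selector $x$ first meets $X$ while the group is free. Then $e_x$ goes from $(q-1)\chi_i$ to $(q\chi_i-1)^+$, which is no larger. Hence $\Delta$ is non-increasing and supermodular. Each $a_i$ is non-decreasing and submodular, so $V$ is submodular.

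Next we show that $a_i(x|X)\le e_x$. This is clear if $a_i(X)=1$. Otherwise $X$ contains no selector of $G_i$ outside $O$ and no element of the block of $o_i$. In that case $s_i<q$, $a_i(X)=1-\chi_i$, and the group is either free or open with the block of $o_i$ selected. The gain of $a_i$ is at most $\chi_i$ for a selector or an element of that block, and it is $1/q$ for any other element. The table gives the claim. Consequently,
$$-w(x)/k\le V(x|X)\le2e_x/k,\qquad|V(x|X)|\le1/16.\tag{8}$$

Fix $X$ and distinct $x,y\notin X$. For a set function $F$, write
$$DF=F(X+x+y)-F(X+x)-F(X+y)+F(X).$$
We must show that $Df_0\le0$. We bound the three non-constant terms separately.

(a) The function $\psi$ is convex and non-decreasing, and $\Delta(X+x+y)\ge\Delta(X)-(e_x+e_y)/k\ge-1$. So $D\psi(1+\Delta)\ge0$. If $\Delta(X)\le1$, all arguments lie in $[0,2]$, and $D\psi(1+\Delta)\ge2e_xe_y/k^2$.

(b) By the product fact, $D[(8J-2)^+\psi(\Lambda)]\ge0$. If $J(X)\ge3/8$ and $\Lambda(X)\le1$, this difference is at least $2w(x)w(y)/k^2$. Indeed, when $w(x)w(y)>0$, neither element changes $J$, and all arguments of $\psi$ lie in $[0,2]$.

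(c) The function $\beta$ is non-decreasing and convex, and its derivative is 2-Lipschitz. By the submodularity of $V$ and (8),
$$D\beta(V)\le2\big(V(x|X)\,V(y|X)\big)^+\le\frac{8e_xe_y+2w(x)w(y)}{k^2}.$$

If $V(X)\le3/8$, then (8) shows that $\beta(V)$ vanishes on all four sets. In this case (a) and (b) give $Df_0\le0$. If $V(X)>3/8$, then (7) shows that the stronger bounds in (a) and (b) apply. They cancel the bound in (c), so again $Df_0\le0$. ■

**Theorem 5** Suppose that $q=\lfloor(Q+1)/352\rfloor\ge2$, and let $k\ge32q$. There is a distribution over $\omega$-approximately submodular instances with unit costs, $n=k(q^2+q)$, and $OPT=2k$ with the following property. Every $\ell$-pass algorithm that stores at most $kq^2/8-1$ elements reaches cover value $(1-\epsilon)\tau$ with probability at most $\ell ne^{-k/32}$.

In particular, for large $OPT$, a constant success probability with $2^{o(OPT)}$ passes requires memory $\Omega(Q^2\,OPT)$.

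**Proof** Use $f_0$ with $\tau_0=f_0(O)=88q-4+1/4$, and apply Lemma 5. A set of value at least $\tau_0$ has $V=1$. By (7) it has $J=1$ and $\Delta=\Lambda=0$, so it equals $O$. Thus $OPT=2k$.

On sets with $J\le1/4$, (7) shows that $f_0$ equals
$$\bar f=88q-4\psi(1+\Delta),$$
which does not depend on the hidden elements. Such sets miss the target, because $\bar f\le\tau_0-1/4$ and $\epsilon_0\tau_0<88q/(Q+1)\le1/4$.

Fix the random bits of the algorithm and run it on $\bar f$, enforcing its limits on memory and passes. At each of at most $\ell n$ steps, the stored elements and the current element form a fixed set of size at most $kq^2/8$. The number of $o_i$ in this set is a sum of $k$ independent indicators with total mean at most $k/8$. By Hoeffding's inequality, it exceeds $k/4$ with probability at most $e^{-k/32}$.

If this happens at no step, the run on $f_0$ is identical to the run on $\bar f$, and its output misses the target. A union bound proves the first claim. The second follows because $n\le k^3$. ■

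## 5 Conclusion

For single-pass cover to value $(1-\epsilon)\tau$, cost and memory have different orders. With unlimited post-processing and sublinear memory, the best cost ratio lies between $\lceil Q\rceil$ and $Q+1$, so it is linear in $1/(\epsilon\omega)$ for small $\epsilon$. When $OPT$ is known and the success probability tends to one, the least memory is $(2+o(1))OPT/(\epsilon\omega)^2$ as $\epsilon\to0$. For unit costs and large $OPT$ the constant is $1/2$, and subexponentially many passes can save at most a constant factor.

Three questions remain open. We have not shown that one algorithm can attain the optimal constants for cost and memory together. We do not know whether Theorems 1 and 2 have deterministic counterparts under Definition 1. Finally, our lower bounds concern the value $(1-\epsilon)\tau$, so they do not decide the best cost ratio obtainable from an arbitrary subroutine with $\alpha<1$.
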